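\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Pad}{\mathrm{Pad}}

\begin{document}
\title{Slow Learning on Egalitarian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategic agents who receive one private signal each and then repeatedly choose between two actions while observing their neighbors. Mossel, Sly and Tamuz proved that on $(d,L)$-egalitarian networks the probability that learning fails vanishes as the number of agents $n$ grows, and asked at what rate.

We show that the rate can be slower than every power of $n$. For every $\alpha>0$, every discount factor and all signals with bounded, non-atomic private beliefs, there are $d$, $L$ and arbitrarily large directed $(d,L)$-egalitarian networks with an equilibrium in which learning fails with probability at least $\exp(-(\log n)^\alpha)$. For suitably chosen signals this holds in every equilibrium.
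\end{abstract}

\section{Introduction}

Suppose that each member of a large population must decide, day after day, which of two actions is the better one. She starts with a noisy private signal, and from then on learns only by watching what a few others do. If the signals of $n$ such agents were pooled, the chance of a mistake would be exponentially small in $n$. How much of this accuracy can be lost when information travels only through actions?

Mossel, Sly and Tamuz~\cite{MST15} call a network \emph{$(d,L)$-egalitarian} if nobody observes more than $d$ agents, and if, whenever $i$ observes $j$, a chain of at most $L$ observations leads from $j$ back to $i$. They prove that for fixed $d$ and $L$, a fixed discount factor and fixed signals with non-atomic private beliefs, the probability that all agents settle on the correct action tends to one with the size of the network, uniformly over equilibria. Their proof is by compactness, and they leave the rate of convergence as an open problem.

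We show that this rate need not be polynomial. Fix $\alpha>0$, a discount factor, and signals with bounded, non-atomic private beliefs. Our main result (Theorem~\ref{thm:main}) gives $d$, $L$ and arbitrarily large $(d,L)$-egalitarian networks on which, in some equilibrium, the $n$ agents fail to learn with probability at least
\[
\exp\bigl(-(\log n)^\alpha\bigr).
\]
Such a society does no better than $O((\log n)^\alpha)$ agents who pool their signals. Equivalently, the population size that guarantees a failure probability below $\eps$ is at least $\exp((\log(1/\eps))^{1/\alpha})$ for small $\eps$. The same bound holds for myopic agents.

The equilibrium of Theorem~\ref{thm:main} is a Nash equilibrium that uses an off-path threat. The phenomenon does not depend on threats. For a particular family of strong, bounded, non-atomic signals, the bound holds in \emph{every} Nash equilibrium, and so in every perfect Bayesian one (Theorem~\ref{thm:every}).

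Our networks are directed, and $d$ and $L$ grow as $\alpha$ decreases, although they do not depend on $n$. The constants are very large, so the results concern asymptotics and not populations of realistic size. The assumption of bounded beliefs cannot simply be dropped, as we explain in Section~\ref{sec:conclusion}.

Section~\ref{sec:example} presents the main idea, and Section~\ref{sec:model} the model. We build the networks in Section~\ref{sec:network}, describe play in Section~\ref{sec:play}, and prove the theorems in Section~\ref{sec:slow}. The supporting proofs are in the appendices.

\subsection{Related literature}

The closest work is~\cite{MST15}, together with its predecessor on myopic agents~\cite{MST14}. Both build on the framework and agreement results of Gale and Kariv~\cite{GK} and Rosenberg, Solan and Vieille~\cite{RSV}. Their examples of non-learning violate either egalitarianism or non-atomicity, and so do not bear on the rate. Under both assumptions we know of no published lower bound better than the exponentially small error of pooled signals. Mossel and Tamuz~\cite{MT} show that the error is indeed exponentially small for myopic agents on the complete graph.

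We use several earlier ideas. A small group that misleads everyone is the royal family of Bala and Goyal~\cite{BG}. From the online appendix of~\cite{MST15} we take the method of prescribing some moves and completing them by a fixed point, the fact that confident agents act myopically, the threat of withholding information, and signals whose two strengths have an irrational ratio. Majority votes on trees appear in Kanoria and Tamuz~\cite{KT}. H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian~\cite{HJMR} assemble Bayesian agents into gadgets to prove computational hardness.

Harel, Mossel, Strack and Tamuz~\cite{HMST} and Huang, Strack and Tamuz~\cite{HST} bound the speed of learning when agents receive new signals in every period. There the error tends to zero over time, and the question is how fast. We bound the error that remains forever.

\section{An illustrative example}
\label{sec:example}

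This section is informal, and the proofs do not rely on it. Call a binary estimate of the state a \emph{verdict}, and say that it has \emph{weight} $w$ if it is wrong with probability about $\eps^w$, for a tiny $\eps$. We would like one verdict of modest weight to spread down a huge tree and be adopted by all. The obstacle is that distant agents learn from each other while they wait for it.

Suppose that news travels quickly downstream and very slowly upstream, as egalitarianism permits when $L$ is large. Along a path, release $R$ independent verdicts whose weights increase from $w$ to $2w$ in small steps. Each one stops the slightly lighter one arriving from upstream. For a long time, then, nobody hears more than two of them, and a later verdict of weight $O(w)$, rather than $Rw$, can override them all.

However, an agent at the boundary between two of these verdicts also remembers an older verdict $Y$, which she followed while waiting. If its weight exceeds the step size, then $Y$ decides whom she believes, and information leaks across the boundary. For example, let $X$ have weight $3$, and let $Y$ be independent of $X$, with weight $1$. If $X\ne Y$ then the net evidence for $X$ is only $2$, and $X$ loses to a rival of weight $2.9$.

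The remedy is to let $X$ depend on $Y$. Take $X$ to be the majority of $Y$ and two new verdicts of weight $2$. Then $X$ again has weight $3$. If $X=Y$, the evidence for $X$ is $3$. If $X\neq Y$, both new verdicts must have opposed $Y$, and the evidence is $2+2-1=3$. So $X$ defeats its rival whatever the value of $Y$.

\subsection{The general construction}

We apply this device at every scale. Passing from one scale to the next multiplies the weights by an absolute constant, and multiplies the number of times the tree branches by $R$. After $k$ scales there are $\exp(\Omega(R^k))$ agents, while the heaviest verdict has weight $e^{O(k)}$. A large $R$ then gives a small $\alpha$. Most of the work goes into producing the verdicts with agents of bounded degree, all of whom have signals and incentives of their own and eventually hear the consequences of their actions.

\section{Model}
\label{sec:model}

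We use the model of~\cite{MST15}. The state $S$ is uniform on $\{0,1\}$, and $\PP_x$ denotes probability conditioned on $S=x$. Private signals are i.i.d.\ given $S$. Let $Z_i$ be the log odds of $S=1$ given agent $i$'s signal. Private beliefs are \emph{non-atomic} if the law of $Z_i$ has no atoms, and \emph{bounded} if $|Z_i|\le z$ for a constant $z$.

The network is a finite, strongly connected directed graph. At each time $t=0,1,\ldots$ agent $i$ chooses an action $a^i_t\in\{0,1\}$, knowing her signal and the earlier actions of herself and of those she observes. Her payoff is $(1-\lambda)\sum_t\lambda^t\,\PP[a^i_t=S]$, where $\lambda\in(0,1)$. An \emph{equilibrium} is a Nash equilibrium in mixed strategies. Agent $i$ \emph{learns} if $a^i_t=S$ for all large $t$, and \emph{learning fails} if some agent does not learn. An action is \emph{myopic} if it is a most likely value of $S$ given the agent's information. Myopic agents always take such actions, and for them we set $\lambda=0$.

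Let $\Theta=\log\frac1{1-\lambda}$. An agent is \emph{confident} in $x$ if her log odds for $S=x$ exceed $\Theta$. Her probability $\eps$ that $S\ne x$ then satisfies
\begin{equation}
\label{eq:confident}
\eps<(1-\lambda)(1-\eps).
\end{equation}
The left side bounds from above her normalized loss from playing myopically from now on. The right side is her loss in the current period alone from playing $1-x$. Hence, in any equilibrium, an agent who is confident in $x$ almost surely plays $x$.

\section{The network}
\label{sec:network}

Fix an integer $s\ge2$ with $5/s<\alpha$, and let
\[
q=10^6,\quad R=q^s,\quad \Gamma=q^{5s},\quad M=\Gamma^2,\quad \ell=6(2R+1)^s.
\]
We first describe a tree and a deterministic process on it, and then turn the tree into a social network.

\subsection{Verdicts and their schedule}

Each edge of the tree has an \emph{upstream} and a \emph{downstream} end. Some leaves are \emph{committees}, and all other vertices are \emph{officials}. A \emph{verdict} $V$ is a bit with a birthplace, a birth time and a weight $w(V)$. Each committee has one verdict, of weight $1$, born there at time $3$. Every other verdict is the majority of an odd number of verdicts, its \emph{inputs}, and its weight is the least total weight of a majority of them. No verdict will be an input of two others. The weight of a set of verdicts is the sum of their weights.

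At time $t$ a vertex \emph{hears} the verdicts held by its upstream neighbors at time $t-1$, and by its downstream neighbors at time $t-\ell$. It \emph{holds} the heaviest verdict that it has heard or that has been born at it so far. Ties are broken in favor of the verdict already held, and otherwise by a fixed order. Its \emph{record} is the set of verdicts it has held or heard so far. This \emph{schedule} does not depend on the values of the verdicts.

\subsection{Sources}

A \emph{source} is a tree oriented towards its root, together with a \emph{stream}, which is a list of verdicts and times. A committee is a source whose stream is its verdict, at time $3$. From a source $\Sigma$ we form two others.
\begin{itemize}
\item $\Maj_p(\Sigma)$ has a new root, just downstream of the roots of $2p-1$ copies of $\Sigma$. For each entry in the stream of $\Sigma$, the majority of its copies is born at the new root one period later. These majorities form the new stream.
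\item $\Pad(\Sigma)$ has a new root, just downstream of the root of $\Sigma$ and of a new committee. Its stream is that committee's verdict at time $4$, followed by the stream of $\Sigma$ delayed by one period.
\end{itemize}
Let $\Sigma(p,0)=\Maj_p(\text{committee})$ and
\[
\Sigma(p,g+1)=\Pad\bigl(\Maj_\Gamma(\Maj_\Gamma(\Sigma(p,g)))\bigr).
\]
The stream of $\Sigma(p,g)$ has weights $1,M,\ldots,M^{g-1},pM^g$, at times $4,7,\ldots,4+3g$. Each vertex of a source is the root of a smaller source, and so has a stream of its own. Thanks to $\Pad$, all of these streams begin by time $6$.

Given $W$, let $g=\max\{0,\lfloor\log_MW\rfloor-1\}$ and $p=W/M^g$. For every $W$ that we use, $p$ is an integer with $q\le p<M^2$. A \emph{site of weight $W$} is an official to whom the root of a copy of $\Sigma(p,g)$ is attached as an upstream neighbor. The site's stream is that of the source, delayed by one period. Its last entry, of weight $W$, is the site's \emph{main verdict}. The other entries are \emph{previews}, and weigh at most $W/M^2$.

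\subsection{Roads}

A \emph{road} has a level $j\ge0$, an entrance and some exits, and is either \emph{narrow} or \emph{wide}. For $j<s$, a narrow road is a downstream path of $2\ell$ edges, and a wide road consists of two such paths with a common entrance.

Let $j\ge s$ and $1\le m\le R$. A \emph{lock} of level $j$ and index $m$ consists of $2q+1$ narrow roads of level $j-s$, called \emph{channels}, with a common exit, called the \emph{judge}. One is the \emph{main channel} and the others are \emph{side channels}. The following vertices are sites, said to be of level $j$.
\begin{center}
\begin{tabular}{lll}
Site & Main verdict & Weight\\ \hline
judge & $E$ & $q^{5(j-s)+6}$\\
entrance of the main channel & $Y$ & $q^{5j+2}$\\
entrances of the side channels & $A_1,\ldots,A_{2q}$ & $(1+m/R)\,q^{5j+3}$
\end{tabular}
\end{center}
Let $T_j$ be the distance from the entrance to any exit in a road of level $j$. Since $M$ is a power of $q^5$, the sources of $Y$ and the $A_i$ have the same $g$, and $g\le j$. The lock's \emph{ruling} $X$ is the majority of $Y,A_1,\ldots,A_{2q}$. It is born at the judge at time $t_j=5+3g+T_{j-s}$, and
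\[
w(X)=(1+m/R)\,q^{5j+4}+q^{5j+2}.
\]

To build a road of level $j\ge s$, start with a road of level $j-1$ of the same kind. Then, for $m=1,\ldots,R$, do the following at each current exit. Make it the entrance of the main channel of a new lock of level $j$ and index $m$, and make that lock's judge the entrance of a new road of level $j-1$. This new road is of the same kind if $m<R$, and narrow if $m=R$. Its exits become current exits. If $X$ is the ruling of a lock of index $m>1$, we write $X^-$ for the ruling of the lock of index $m-1$ upstream of it.

For $j\geq s$ we have $T_j=(R+1)T_{j-1}+RT_{j-s}$, and therefore
\begin{equation}
\label{eq:lengths}
5+3(j+s)\le T_j\le \ell\, T_{j-s}/6 .
\end{equation}
Each level raises the number of exits of a wide road to the power $R$, so a wide road of level $k$ has $2^{R^{k-s+1}}$ exits.

Our tree $\mathcal T_k$ is a wide road of level $k\ge s$, with all its sources, whose entrance is a site of level $k+1$ and weight $q^{5k+7}$. The main verdict $V^*$ of this site is heavier than all others, so every vertex eventually holds it. The next proposition, proved in Appendix~\ref{app:schedule}, describes what a vertex can hear in the meantime.

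\begin{proposition}
\label{prop:schedule}
When a verdict is born at an official, she has heard all its inputs. If a vertex holds $V$ and has record $H$, then $w(H\setminus H_0)\le\Delta/100$, where one of the following holds:
\begin{enumerate}
\item[(i)] $H_0=\{V\}$ and $\Delta=w(V)$;
\item[(ii)] $V$ is a majority born at this vertex, $H_0$ consists of $V$ and its inputs, and $\Delta$ is the least weight of an input;
\item[(iii)] $V$ is the ruling $X$ of a lock, $H_0=\{X,Y,X^-\}$, and $\Delta=w(X)-w(X^-)$.
\end{enumerate}
\end{proposition}

In all three cases $\Delta\ge1$ and $w(V)\le M^2\Delta$.

\subsection{The agents}

Each official is one agent. A committee consists of a \emph{chair}, $n_1$ \emph{members}, and $n_2$ \emph{informants} for each member. The chair observes the members, each member observes the chair and her own informants, and each informant observes the chair. One member is the \emph{spokesperson}.

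Consider an edge of $\mathcal T_k$ with upstream end $u$ and downstream end $v$. We let $v$ observe $u$, or its spokesperson if $u$ is a committee. We also add a chain of $\ell-1$ \emph{couriers}. The first observes $v$, each of the others observes the previous one, and the last is observed by $u$, or by all members of $u$.

Call the resulting network $G_k$. It is strongly connected, and each of its edges lies on a directed cycle of length at most $\ell+3$. It is thus $(d,L)$-egalitarian with $L=\ell+2$ and $d=2M^2+n_1+n_2+3$, neither of which depends on $k$.

\section{Obedient play}
\label{sec:play}

Assume that private beliefs are bounded and non-atomic. Let $\eta=10^{-3}M^{-2}$. For constants $\theta,\gamma,z_0$ chosen below, say that a list of actions \emph{points to} $1$ if its fraction of ones is at least $\theta+\gamma$, and points to $0$ if that fraction is at most $\theta-\gamma$. A strategy profile is \emph{obedient} if it follows these rules.
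\begin{enumerate}
\item[R0.] At time $0$, a member or informant with $|Z_i|\ge z_0$ plays the action that her signal favors.
\item[R1.] At time $1$, a member plays $x$ if her informants' time $0$ actions point to $x$, and a chair plays $x$ if her members' time $0$ actions do. We call a member's time $1$ action her \emph{vote}, and denote the chair's by $P$.
\item[R2.] At time $2$ the members play $P$. The chair plays $x$ if at least $(\frac12+\eta)n_1$ votes equal $x$. Her time $2$ action, prescribed or not, is the value of the committee's verdict.
\item[R3.] Let $\tau$ be the first time at which the committee holds another verdict. The chair repeats her time $2$ action at times $3,\ldots,\tau-1$.
\item[R4.] An official who holds a verdict plays its value, and so do the members of a committee that holds one. The value is read from the action that first reported it, or is computed as the majority of such actions for its inputs. A courier copies the latest action of the agent she observes, from the first time that this action reports a verdict. As an exception, members who have seen their chair break R3 play $0$ forever.
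\end{enumerate}
All other moves are \emph{free}. The constants come from the following large deviation estimate.

\begin{lemma}
\label{lem:poll}
There are $\theta,\gamma,z_0,c,c',n_0>0$ such that the list of time $0$ actions of any $n\ge n_0$ agents who follow R0 satisfies, for $x\in\{0,1\}$,
\[
\PP_x[\text{it does not point to }x]\le e^{-(1-\eta)cn},\qquad
\PP_x[\text{it points to }1-x]\ge e^{-(1+\eta)cn}.
\]
The first bound holds even if one action is changed arbitrarily. Moreover, each list that points to $x$ is at least $e^{c'n}$ times as likely under $\PP_x$ as under $\PP_{1-x}$.
\end{lemma}

Let $K=cn_1n_2/2$, and let $D$ be the constant of Claim~\ref{clm:noise}, which depends only on $s$. By taking first $n_2$ and then $n_1$ large, we ensure that
\begin{equation}
\label{eq:sizes}
\begin{aligned}
n_1\ge n_2&\ge\max\{n_0,4/\eta\},\\
\min\{c',\eta c\}\,n_2&>3z+2+\Theta,\\
cn_1/2&>z(n_2+4)+1+\Theta+\log\coth(z_0/2),\\
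\eta K&>zD(n_1+n_2)+2M^2+\Theta .
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:confident}
In any obedient profile on $G_k$, an agent to whom R1, R2 or R4 prescribes an action is almost surely confident in it.
\end{proposition}

\begin{proposition}
\label{prop:equilibrium}
The game on $G_k$ has an obedient equilibrium.
\end{proposition}

Lemma~\ref{lem:poll} and Proposition~\ref{prop:confident} are proved in Appendix~\ref{app:beliefs}, and Proposition~\ref{prop:equilibrium} in Appendix~\ref{app:incentives}.

\section{Slow learning}
\label{sec:slow}

\subsection{Arbitrary bounded signals}

\begin{maintheorem}
\label{thm:main}
For every $\alpha>0$ there is an $L$ with the following property. Fix signals with bounded, non-atomic private beliefs, and a discount factor $\lambda\in(0,1)$. Then there is a $d$ such that, for all large $n$, some finite, strongly connected $(d,L)$-egalitarian network with at least $n$ agents has an equilibrium in which
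\begin{equation}
\label{eq:main}
\PP[\text{learning fails}]\ge\exp\bigl(-(\log n)^\alpha\bigr).
\end{equation}
The same holds with myopic play in place of an equilibrium.
\end{maintheorem}

\begin{proof}
Let $k\ge s$ be minimal with $2^{R^{k-s+1}}\ge n$. Then $G_k$ has at least $n$ agents. For large $n$ we have $R^{k-s}<\log_2n$, and so
\[
w(V^*)=q^{5k+7}\le q^{5s+7}(\log_2n)^{5/s}.
\]
Under obedient play every official eventually plays $V^*$ forever. There is a set of $w(V^*)$ committees whose errors suffice to make $V^*$ wrong. By~\eqref{eq:committee} in Appendix~\ref{app:beliefs}, they all err with probability at least $e^{-2Kw(V^*)}$. Since $5/s<\alpha$ and $K$ does not depend on $n$, every obedient profile satisfies~\eqref{eq:main} for large $n$. Proposition~\ref{prop:equilibrium} now gives the first statement.

For myopic agents we show by induction on $t$ that the rules are almost surely followed. Rule R0 clearly is. If the rules are followed before time $t$, then play so far coincides with that of an obedient profile. By Proposition~\ref{prop:confident}, R1, R2 and R4 are followed at time $t$. A chair is almost surely not indifferent at time $2$, by non-atomicity, and learns nothing more before $\tau$. So R3 is followed too.
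\end{proof}

The construction gives $\log L=O(\alpha^{-2})$ as $\alpha\to0$. In any equilibrium all agents almost surely have the same set of actions played infinitely often~\cite[Theorem~5.1]{MST15}. Thus the failure is complete: with the stated probability, every agent converges to the wrong action.

\subsection{All equilibria}

We say that signals have \emph{strength $\beta$} if private beliefs are non-atomic and
\[
Z_i\in[\beta,\beta+1]\cup[-\sqrt2\beta-1,-\sqrt2\beta].
\]
For an example, let the law of $Z_i$ in state $1$ be a mixture of the uniform distributions on these intervals, weighted so that $e^{-Z_i}$ has mean one.

\begin{maintheorem}
\label{thm:every}
For every $\alpha>0$ there are $d$, $L$ and, for each $n$, a finite, strongly connected $(d,L)$-egalitarian network with at least $n$ agents, with the following property. For every $\lambda\in(0,1)$ there is a $\beta_0$ such that, for any signals of strength $\beta\ge\beta_0$ and all large $n$, the bound~\eqref{eq:main} holds in every equilibrium.
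\end{maintheorem}

\begin{proof}
We first choose $n_1$ and $n_2$ independently of $\beta$ and $\lambda$. We have $\PP_0[Z_i>0]=e^{-\beta+O(1)}$ and $\PP_1[Z_i<0]=e^{-\sqrt2\beta+O(1)}$. A given list of $r$ signs, of which a fraction $f$ is positive, therefore has probability $e^{-r(f\beta+O(1))}$ in state $0$, and $e^{-r(\sqrt2(1-f)\beta+O(1))}$ in state $1$. There are $2^r$ lists. Hence, for large $\beta$, Lemma~\ref{lem:poll} holds with
\[
\theta=\tfrac{\sqrt2}{1+\sqrt2},\quad\gamma=\tfrac\eta{10},\quad n_0=\tfrac{10}\eta,\quad c=\theta\beta,\quad c'=\gamma\beta,\quad z_0=\beta,
\]
and we can take $z=2\beta$. Dividing the last three lines of~\eqref{eq:sizes} by $\beta$ shows that one choice of $n_1,n_2$ satisfies them for all $\beta>\max\{2,\Theta\}$.

Fix an equilibrium. At time $0$ every agent is confident, and plays the sign of her signal. Now consider a member at time $1$. Her observations are determined by the signs of boundedly many signals. Given her own sign, each possible observation has probability $e^{-a\beta+O(1)}$ in state $0$ and $e^{-\sqrt2b\beta+O(1)}$ in state $1$, for bounded integers $a,b\ge0$. Here the bounds depend only on $n_1$ and $n_2$. Including her own signal, her log odds are $(a'-\sqrt2b')\beta+O(1)$, for bounded integers $a',b'$ that are not both zero. Since $\sqrt2$ is irrational, she is confident once $\beta$ is large, and her vote is again determined by signs.

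The same argument now applies to the chair at time $2$, who is therefore confident in the action she takes. We repeat the induction in the proof of Theorem~\ref{thm:main}. Rules R1, R2 and R4 are followed, by Proposition~\ref{prop:confident} and~\eqref{eq:confident}. Rule R3 is followed because the chair's belief does not change before $\tau$. So play almost surely coincides with that of an obedient profile, and~\eqref{eq:main} follows as before.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

With bounded, non-atomic private beliefs, egalitarianism ensures learning in the limit but ensures no polynomial rate. Nor is there a rate of the form $\exp(-(\log n)^\alpha)$ with an $\alpha>0$ that is independent of $d$ and $L$.

\subsection{Extensions and open problems}

Theorem~\ref{thm:main} does not extend to all unbounded signals. This follows from a quantitative form of the known fact that agreement and unbounded beliefs imply learning~\cite{MST11}. Fix non-atomic signals and an equilibrium with $n$ agents, and let $B$ be the event that action $0$ is played infinitely often. By~\cite[Theorems~5.1 and~5.2]{MST15}, this event is the same for all agents, and on it action $0$ is optimal for each of them in the limit. Hence, with $p=\PP_1[Z_i>u]$,
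\[
\PP_1[B,\,Z_i>u]\le\PP_0[Z_i>u]\le e^{-u}p .
\]
Summing over $i$, and applying a Chernoff bound to the number of agents with $Z_i>u$, gives $\PP_1[B]\le2e^{-u}+e^{-np/8}$. State $0$ is analogous. For Gaussian signals the failure probability is thus $\exp(-\Omega(\sqrt{\log n}))$.

For bounded signals we have no matching upper bound. For fixed $d$, $L$, signals and discount factor, is the failure probability at most $\exp(-(\log n)^\alpha)$ for \emph{some} $\alpha>0$? Our construction also needs news to travel more slowly in one direction than in the other. Is the rate polynomial on undirected networks of bounded degree?

\appendix

\section{The schedule}
\label{app:schedule}

A \emph{road vertex} is a vertex outside the sources. The entries of a site's stream, and a ruling born there, \emph{enter} the road at that site. An \emph{echo} is a verdict that a vertex hears after having held it. Since $\mathcal T_k$ is a tree, a verdict can be heard only if every earlier vertex on the path from its birthplace has held it.

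\begin{claim}
\label{clm:streams}
Every site and every source vertex holds the entries of its stream at their scheduled times, and holds nothing else before the last one. Afterwards, a source vertex takes new verdicts only from its downstream neighbor. Up to the time of its main verdict, whatever a site hears from other sites is at least $M$ times lighter than what it holds.
\end{claim}

\begin{proof}
We use induction on time. From upstream, a source vertex hears echoes and stream entries. Each such entry equals, or is an input of, its own entry for that moment. Up to the end of its stream, it hears from downstream only entries of its neighbor's stream, $\ell$ periods late. Each is the extra verdict of weight $1$ of a $\Pad$ root, or weighs at most $\Gamma$ times one of the vertex's own earlier entries. In both cases it is lighter than the current entry.

A verdict that enters the road at time $t$ weighs less than $M^{(t-5)/3+2}$. Sites are at least $2\ell\ge12$ edges apart, so a verdict from another site that is heard by time $t$ weighs less than $M^{(t-5)/3-2}$. Up to the time of its main verdict, the site's own current entry weighs at least $M^{(t-5)/3-1}$.
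\end{proof}

In particular, a site never holds a verdict from another site that is lighter than its main verdict. We say that it \emph{blocks} such verdicts.

The \emph{main line} of a road is the union of the paths from its entrance to its exits. Its \emph{interior} consists of its road vertices other than the entrance and the exits. In a road of level $j\ge1$, each exit is the end of a narrow road of level $j-1$, which we call its \emph{tail}. For $j<s$ this is just the path leading to the exit. By construction, the entrance of a road of level $j$ is a site of higher level. Each exit is either an exit of $\mathcal T_k$ or a site of weight greater than $q^{5j+5}$.

\begin{claim}
\label{clm:sweep}
Let $v$ be on the main line of a road of level $j\ge s$. A verdict lighter than $q^{5j+5}$ that needs at least $T_{j-s}/2$ upstream steps to reach $v$ is never held by $v$.
\end{claim}

\begin{proof}
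By~\eqref{eq:lengths} the verdict cannot arrive before time $3T_j$. It is thus enough to show that the entrance holds a verdict of weight at least $q^{5j+5}$ by time $2T_j$. If the entrance's own weight is this large, then it does so at time $5+3(j+1)$, by Claim~\ref{clm:streams}. Otherwise the entrance is a judge of a level $j'$ with $j<j'<j+s$. Its ruling is heavy enough, and is born by time $5+3(j+s)+T_{j-1}\le2T_j$.
\end{proof}

Each verdict that enters the road has weight in $[q^i,3q^i)$ for some integer $i$, its \emph{class}. Modulo $5$, previews have class $0$, and verdicts of types $E,Y,A,X$ have classes $1,2,3,4$. For the last four types the class also determines the level. The verdict $V^*$ is alone in its class.

\begin{claim}
\label{clm:lock}
Consider a lock of level $j$ in a road $C$ of level $j$, and let $C'$ be the road of level $j-1$ that starts at its judge. The following statements hold among road vertices.
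\begin{enumerate}
\item[(a)] The verdicts $E,Y,A_i,X$ are heard only in $C$, and not at its entrance.
\item[(b)] At time $t_j$ the judge hears the inputs of $X$ and holds $X$. She never holds an input.
\item[(c)] Each $A_i$ is heard only in its channel. The verdict $Y$ is heard only in the main channel and in the tail, of level $j-2$, that precedes it, excluding the tail's entrance. The verdict $E$ is heard only in the lock and in $C'$.
\item[(d)] The ruling $X$ is heard only in the lock, in $C'$, and in the main channels of the next locks of $C$. It is heard neither at the entrance of its own main channel nor at the next judges.
\item[(e)] Among verdicts of classes $5(j-s)+5,\ldots,5j+4$, the judge hears only $E$, $X$ and the inputs of $X$, and the interior of the main channel hears only $E,Y,X,X^-$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) These verdicts need at least $T_{j-1}-1$ upstream steps to reach a neighbor of the entrance, so Claim~\ref{clm:sweep} applies. Every exit of $C$ either blocks them or leads nowhere.

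(b) Verdicts that enter in the interior of a channel have class at most $5(j-s)+4$. So do the previews of all sites of level at most $j$. By (a), no other verdict that enters in the interior of $C'$ reaches the judge. A verdict from an exit of $C'$, or from beyond it, needs time $\ell T_{j-1}>t_j$. Finally, the entrances of the channels hold only previews until they take the inputs. Hence each input finds nothing heavier than $E$ ahead of it. It moves one step per period, so nothing overtakes it. The inputs therefore arrive together at time $t_j$, when $X$ is born and is the heaviest verdict available to the judge.

(c) The judge does not pass on $A_i$ or $Y$, by (b). Claim~\ref{clm:sweep} stops $Y$ within the tail, as $T_{j-2}-1\ge T_{j-s}/2$. The entrances of the channels block $E$, as do the exits of $C'$ that are sites.

(d) Claim~\ref{clm:sweep} keeps $X$ from the second vertex of its main channel. In a next lock, the last vertex of the main channel before the judge hears that lock's heavier ruling at time $t_j+\ell$. It cannot hear $X$ before time $t_j+T_{j-1}\ge t_j+2\ell$, and so never holds it. If there is no next lock, use (a).

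(e) No verdict in this range reaches the judge from $C'$, except as an echo. For those entering in the interior of $C'$ this was shown in (b), and for the others it follows from Claim~\ref{clm:sweep}. None enters in the interior of a channel. The entrance of a channel holds its previews, then its main verdict, and then heavier verdicts. Those of the latter that are in the range are of type $A$ or $X$ and of level $j$. So both statements follow from (a)--(d).
\end{proof}

\begin{claim}
\label{clm:unique}
Suppose that a road vertex $v$ holds $V$, and that its record contains another verdict $V'$ of the same class. Then $V$ is the ruling $X$ of a lock, $V'=X^-$, and $v$ is in the interior of that lock's main channel.
\end{claim}

\begin{proof}
Suppose first that $V$ and $V'$ are previews. They have equal weights and come from distinct sites. Let $u$ be the site of lower or equal level, and let $j$ be its level. Then $w(V)<q^{5j+4}/M^2$, which forces $j\ge4s$. The path from $u$ to the other site begins in an adjacent road of level $j-1$ or $j-s$. The interior of that road contains only sites of level less than $j$, so the path crosses the road, and hence crosses the tail of one of its exits. This tail has level at least $j-s-1\ge s$. The path therefore passes through a third site, of weight at least $q^{5(j-s-1)+2}>w(V)$, which blocks both previews. Only this site can hear both, and it holds neither, a contradiction.

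Otherwise $V$ and $V'$ have the same type and the same level $j$. If they belong to different roads of level $j$, then by Claim~\ref{clm:lock}(a) $v$ is a common exit, which blocks both. So they belong to the same road, and we apply parts (c) and (d). Two verdicts of type $Y$ have no common hearer. Two of type $A$ meet only at their judge, who holds neither. Two of type $E$ meet only at the entrance of a main channel, which blocks both. Two rulings meet only as stated.
\end{proof}

Thus a road vertex holds at most two verdicts of each class during the whole process. Those of class at most $i$ weigh less than $7q^i$ in total.

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
The statement about births follows from Claims~\ref{clm:streams} and~\ref{clm:lock}(b). Write $H_1=H\setminus H_0$.

\emph{Road vertices.} We prove the stronger bound $w(H_1)\le\Delta/1000$. A site's source adds nothing to its record beyond what the site itself holds.

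Suppose first that $v$ is a judge of level $j$ and $w(V)<q^{5j+5}$. Her record consists of verdicts held by at most $2q+4$ road vertices, and $V$ is one of her previews, or $E$, or $X$. In the first two cases all other verdicts in her record are at least two classes below $V$, by Claims~\ref{clm:streams} and~\ref{clm:lock}(e). So (i) holds, with $w(H_1)\le7(2q+4)w(V)/q^2$. If $V=X$ then (ii) holds, with $w(H_1)\le2w(E)\le2q^{-6}w(Y)$.

In all other cases the record consists of verdicts held by at most four road vertices, together with, for a judge of level $j$, verdicts that enter in her side channels. The latter weigh at most $2q(2q^{5j+3}+7q^{5(j-s)+4})\le5q^{5j+4}$. If $V$ is the only verdict of its class $i$ in the record, then (i) holds, with $w(H_1)\le33q^{i-1}$. Otherwise, by Claim~\ref{clm:unique}, $V$ is the ruling of a lock of some level $j'$, and $v$ is in the interior of its main channel. By Claim~\ref{clm:lock}(e), case (iii) holds, with $w(H_1)\le33q^{5(j'-s)+6}$ and $\Delta=q^{5j'+4-s}$.

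\emph{Source vertices that hold an entry of their own stream.} For a committee, and for the root of a copy of $\Sigma(p,0)$, we can take $H_1$ empty. For a $\Pad$ root we use (i), and for a $\Maj_\Gamma$ root we use (ii). In both cases $\Delta\ge w(V)/\Gamma$. Earlier entries and their inputs weigh at most $6w(V)/M$. A downstream site contributes only echoes. A downstream $\Pad$ root contributes one more verdict, of weight $1\le w(V)/M$.

A downstream $\Maj_\Gamma$ root contributes majorities of earlier entries. These entries are at least $qM$ times lighter than $V$. If $V$ is the last entry this is because $p\ge q$, and otherwise it is because of the delay $\ell$. The majorities thus weigh at most $2w(V)/(q\Gamma)$. Altogether $w(H_1)\le(7/\Gamma+2/q)\Delta$.

\emph{Other source vertices.} Let $w_v$ be the weight of the last entry of $v$'s stream. This stream and its inputs weigh at most $4w_v$. The rest of the record is an initial segment, ending with $V$, of the sequence held by $v$'s downstream neighbor. By induction on the distance from the site, that sequence consists of the neighbor's stream, then the last entries of vertices further downstream in the source, and then what the site holds after its main verdict. Up to the main verdict, its weights grow by factors of at least $q$.

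If $V$ was born in this source, then (i) holds, with $w(H_1)\le6w(V)/q$. Otherwise, the verdicts in $H$ that were born in this source weigh at most $6W$, where $W$ is the site's weight. The others were held by the site no later than $V$. When the site held $V$, its own set $H_1$ contained its main verdict, and weighed at most $\Delta/1000$. Hence $w(H_1)\le7\Delta/1000$ at $v$. If the site was in case (ii), then it did not pass on the inputs, and $v$ is in case (i).
\end{proof}

\section{Beliefs}
\label{app:beliefs}

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
Let $\nu_x=\PP_x[Z_i>0]$, so that $0<\nu_0<\nu_1<1$. Let $I_x(f)$ be the relative entropy of a Bernoulli($f$) variable with respect to a Bernoulli($\nu_x$) variable. The function $I_0-I_1$ is affine and increasing. Let $\theta\in(\nu_0,\nu_1)$ be its zero, and let $c=I_0(\theta)=I_1(\theta)$.

Suppose first that all agents play the signs of their signals. By Cram\'er's theorem, for small $\gamma$ and large $n$ both probability bounds hold with $\eta/2$ in place of $\eta$, even if the fraction of ones is shifted by $1/n$. A list with fraction $f$ has log-likelihood ratio $n(I_0(f)-I_1(f))$, which gives the last statement with some constant $2c'$. By non-atomicity, allowing arbitrary play when $|Z_i|<z_0$ changes the probability of each list by a factor of at most $e^{\xi n}$, where $\xi\to0$ as $z_0\to0$. A small $z_0$ therefore suffices.
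\end{proof}

Fix an obedient profile. An agent's \emph{type} is her signal together with her realized pure strategy. We will repeatedly use the following consequence of Bayes' rule. Suppose that an agent's information is determined by the types of a set $U$ of agents and by a discrete variable $O$. Suppose also that, whenever she is told to play $x$, the realized value of $O$ is at least $e^h$ times as likely in state $x$ as in state $1-x$, given those types. Then
\begin{equation}
\label{eq:bayes}
\text{her log odds for $x$ are at least } h-z|U| .
\end{equation}
Indeed, this holds for an observer who knows $O$ and the types, and the agent's belief is an average of that observer's beliefs.

\begin{claim}
\label{clm:noise}
There is a constant $D$, depending only on $s$, with the following property. For each agent to whom R4 applies there is a set $U$ of at most $D(n_1+n_2)$ agents, containing informants of at most two members of each committee, such that her information is determined by the types of $U$, the values of the verdicts in her record and, for a member at a time $t\ge\tau$, the votes in her committee.
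\end{claim}

Here a member's record is that of her committee. A courier's record is that of the vertex whose action she is relaying, at the time of that action.

\begin{proof}
Every official holds a verdict by time $5+2\ell$, and so R4 applies to all officials and couriers from time $5+3\ell$. These agents move freely only while none of those they observe has reported a verdict. Their free moves are therefore determined by the types of the officials and couriers within distance $5+3\ell$, and by the actions at times $0,1,2$ of the spokespersons whom these observe. The number of such agents is bounded in terms of $s$, since so are the out-degrees of officials and couriers. A spokesperson's first three actions are determined by the types of her chair, all members of her committee, her own informants and the courier she observes. This proves the claim for officials and couriers.

For a member, start from the set that determines the free moves of the courier she observes. Add her chair, all members of her committee and her own informants. Before time $\tau$, the chair's actions are determined by these types and the committee's verdict. Later they are determined by these types, the votes and the record. The informants react only to the chair.
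\end{proof}

Condition now on $S$, on the types of such a set $U$, and on the types of all agents other than informants. Let $\delta=e^{-cn_2}$. In each committee at most two votes are fixed by the conditioning. By R1 and Lemma~\ref{lem:poll}, all other votes are independent, and each is wrong with probability in $[\delta^{1+\eta},\delta^{1-\eta}]$. By R2, a committee's verdict is wrong only if more than $(\frac12-\eta)n_1$ votes are wrong, and it is wrong whenever at least $(\frac12+\eta)n_1$ are. Its error probability thus lies between $\delta^{(1+\eta)((1/2+\eta)n_1+1)}$ and $2^{n_1}\delta^{(1-\eta)((1/2-\eta)n_1-2)}$. Using~\eqref{eq:sizes}, we conclude that the committee verdicts $F$ are conditionally independent, with
\begin{equation}
\label{eq:committee}
e^{-(1+5\eta)K}\le\PP[F\ne S\mid\cdot\,]\le e^{-(1-5\eta)K}.
\end{equation}
Also, any given values of the unfixed votes of one committee have conditional probability at least $\delta^{(1+\eta)n_1}\ge e^{-3K}$.

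We need two consequences of~\eqref{eq:committee}. First, every verdict satisfies
\begin{equation}
\label{eq:upper}
\PP[V\ne S\mid\cdot\,]\le e^{-(1-6\eta)Kw(V)} .
\end{equation}
To see this, let $B=2^{2M^2}\le e^{\eta K}$. The inputs of $V$ are conditionally independent. They have at most $B$ majority subsets, each with at least two elements and weight at least $w(V)$. A union bound and induction give the stronger estimate $B^{-1}(Be^{-(1-5\eta)K})^{w(V)}$.

Second, fix values for $N$ committee verdicts, $a$ of them wrong. They occur with conditional probability at least
\begin{equation}
\label{eq:lower}
e^{-K(a+5\eta N)} .
\end{equation}
A \emph{certificate} for the event $V=y$ is a set of committee verdicts, all equal to $y$, that forces this event. Whenever $V=y$ there is a certificate of size $w(V)$, unless $V$ is a ruling whose input $Y$ differs from $y$. In that case there is one of size at most $2w(V)$.

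\begin{proof}[Proof of Proposition~\ref{prop:confident}]
In each case we apply~\eqref{eq:bayes} and then~\eqref{eq:sizes}.

For R1, let $O$ be the list of actions in question. Then $|U|\le3$ and $h\ge c'n_2$.

For a member in R2, let $O=P$, and let $U$ consist of herself, the chair, her informants and the last two couriers. Given these types and $S$, the action $P$ is wrong with probability at most $e^{-cn_1/2}$. So $|U|=n_2+4$ and $h\ge cn_1/2-1$.

For a chair in R2, let $O$ be the votes, and let $U$ consist of herself, the members and the last courier. If $r\ge(\frac12+\eta)n_1$ votes equal $x$, then
\[
h\ge cn_2\bigl((1-\eta)r-(1+\eta)(n_1-r)\bigr)-n_1\ge n_1(\eta cn_2-1),
\]
while $|U|\le3n_1$.

It remains to treat R4. Take $U$ from Claim~\ref{clm:noise}, and $V$, $H_0$, $\Delta$ and $H_1=H\setminus H_0$ from Proposition~\ref{prop:schedule}. Let $O$ list the values of the verdicts in $H_0\cup H_1$, and also the votes in the case of a member at a time $t\ge\tau$. Fix a realization, and let $x$ be the value of $V$. Define $a$ and $b$ as follows.
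\begin{center}
\begin{tabular}{lll}
Case & $a$ & $b$\\ \hline
(i) & $0$ & $w(V)$\\
(ii) & weight of the inputs $\ne x$ & weight of the inputs $=x$\\
(iii), $Y=x$ & $w(X^-)$ & $w(X)$\\
(iii), $Y\ne x$ & $w(X^-)+w(Y)$ & $(q+1)\,w(A_1)$
\end{tabular}
\end{center}
In each row $b-a\ge\Delta$ and $b\le2w(V)$. For rulings this uses $w(X)=qw(A_1)+w(Y)$ and $w(A_1)\ge2w(Y)$.

In state $1-x$, the observation requires conditionally independent verdicts of total weight $b$ to be wrong. In the last row these are some $q+1$ of the $A_i$, and there are at most $2^{2q}\le e^{\eta K}$ choices. By~\eqref{eq:upper}, the observation has conditional probability at most $e^{\eta K-(1-6\eta)Kb}$.

In state $x$, we force the observation by certificates. For the verdicts in $H_1$, take certificates from the realization. These involve at most $2w(H_1)$ committees. If $O$ includes votes, require those too. This costs a factor $e^{-3K}\geq e^{-3Kw(H_1)}$, because the member's own committee verdict is then in $H_1$. Also take from the realization certificates for $V$ in case (i), for the inputs in case (ii), and for $X$ and $Y$ in case (iii). Do the same for $X^-$ if it equals $x$.

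If $X^-\ne x$, we need a certificate of size exactly $w(X^-)$. The committees underlying $X^-$ are distinct from those underlying $X$. So at most $2w(H_1)<\Delta\le w(Y)$ of them have been assigned values so far. Assign $1-x$ to all the others. Every input of $X^-$ has weight at least $w(Y)$, and so now equals $1-x$. This assignment therefore contains a certificate of size $w(X^-)$, and we keep only that.

We have specified at most $6w(V)$ committee verdicts, of which at most $a+2w(H_1)$ differ from $x$. By~\eqref{eq:lower}, the observation has conditional probability at least $\exp(-K(a+5w(H_1)+30\eta w(V)))$ in state $x$.

Both bounds are uniform in the conditioning, so they also hold given only $S$ and the types of $U$. Recall that $z|U|\le\eta K$, $w(H_1)\le\Delta/100$ and $\eta w(V)\le\Delta/1000$. By~\eqref{eq:bayes}, the agent's log odds for $x$ are at least
\[
K\bigl(\Delta-5w(H_1)-44\eta w(V)\bigr)\ge K\Delta/2>\Theta. \qedhere
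\]
\end{proof}

\section{Incentives}
\label{app:incentives}

We use Theorem~1 of Milgrom and Weber~\cite{MW}. It gives an equilibrium in any Bayesian game with finitely many players, complete separable metric type spaces and compact metric action spaces, provided that payoffs are bounded, measurable and equicontinuous in the actions, and that the joint law of the types is absolutely continuous with respect to the product of its marginals.

\begin{proof}[Proof of Proposition~\ref{prop:equilibrium}]
Consider the auxiliary game in which any move that breaks a rule is replaced by the prescribed one. As in~\cite[Lemma~C.1]{MST15}, regard each agent as observing $Z_i$ and then choosing a map from histories to actions. These maps form a compact metric space. Two profiles of maps that agree for $t$ periods give payoffs within $\lambda^t$ of each other, and the condition on the joint law holds because signals are independent given a binary state. So the auxiliary game has an equilibrium. This is an obedient profile in which no obedient deviation is profitable.

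It remains to show that every pure deviation is weakly improved by an obedient one. After obedient play, an agent can continue both obediently and myopically, unless she is a chair at a time in $\{3,\ldots,\tau-1\}$. Indeed, R0 prescribes myopic actions, and so do R1, R2 and R4, by Proposition~\ref{prop:confident}. A chair who is myopic at time $2$ remains so under R3, since she learns nothing more before $\tau$. We switch to this continuation according to the first rule that the deviation breaks.

If it is R1, R2 or R4, we switch at that moment. The agent is confident in the prescribed action, and so gains, by~\eqref{eq:confident}.

If it is R0, we switch at time $0$. This gains at least $(1-\lambda)\tanh(z_0/2)$ at once. It loses nothing at time $1$, as her information then does not depend on her first action. From time $2$ on she has seen $P$, and so errs with probability at most $e^{-cn_1/2}$, given her signal. By~\eqref{eq:sizes} this is less than the initial gain.

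If it is R3, then the chair already knows at time $2$ that she will break it, since no news arrives in between. Her members then play $0$ from time $\tau$ at the latest, so she never learns anything after time $2$. In no later period can she do better than her myopic action of time $2$. Switching at time $2$ is therefore at least as good.
\end{proof}

\end{document}
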